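# Existence of Uniformly Consistent Classifiers Is a $\Sigma^1_2$-Complete Property

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study binary classification when the distribution μ of the observation belongs to a set M and the conditional probability p of the label belongs to a set P. If M has one element, a uniformly consistent estimator of p exists exactly when P is totally bounded in $L^1(\mu)$. We prove that there is no criterion of this kind for general M. Let the observation be an infinite binary sequence and the label one of its coordinates. Then the collection of compact sets M that admit a uniformly consistent Borel estimator is $\Sigma^1_2$-complete. Hence it cannot be described by covering numbers, shattering conditions, Bayes risks, or a countable list of hard subproblems. The proof converts a general Borel selection problem into a classification problem whose minimax risk is $O(n^{-1/2})$ if a selector exists and $1/2$ otherwise. We also show that estimators of arbitrarily high Baire class are needed, and that the existence of uniformly consistent tests is $\Sigma^1_2$-complete.**

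***Index Terms*— Baire category, Borel selection, classification, distribution families, minimax risk, uniform consistency.**

## I. Introduction

A BINARY classifier predicts a label $Y\in\{0,1\}$ from an observation $X$ in a separable metric space $E$. The law of $(X,Y)$ is described by the distribution $\mu$ of $X$ and the function $p(x)=\mathsf P(Y=1\mid X=x)$. An *estimator* $\hat p_n(x)$ is a $[0,1]$-valued Borel function of $x$ and of $n$ independent copies of $(X,Y)$. Its *risk* is $\mathsf E_{\mu,p}|\hat p_n(X)-p(X)|$. For a set $\Pi$ of pairs $(\mu,p)$ put

$$\Delta_n(\Pi)=\inf_{\hat p_n}\sup_{(\mu,p)\in\Pi}\mathsf E_{\mu,p}|\hat p_n(X)-p(X)|.$$

The constant estimator $1/2$ shows that $\Delta_n(\Pi)\le1/2$.

*Definition 1:* A sequence of estimators is *$\Pi$-uniformly consistent* if its risk tends to $0$ uniformly over $\Pi$.

Such a sequence exists if and only if $\Delta_n(\Pi)\to0$. All functions $p$ in our results are $\{0,1\}$-valued. Thresholding at $1/2$ then at most doubles the risk, so uniformly consistent estimators exist exactly when uniformly consistent classifiers do.

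Kazakeviciute, Kazakevicius and Olivo [1] proved that $\Delta_n(\{\mu\}\times P)\to0$ if and only if $P$ is totally bounded in $L^1(E,\mu)$. For countable $E$ and unrestricted $p$, they characterized the permissible sets of distributions by the expected missing mass. They posed the problem of finding a criterion for general $\Pi$, or at least for products $M\times P$.

For $\{0,1\}$-valued $p$ this problem goes back to Benedek and Itai [2], who conjectured that a bound on the covering numbers, uniform in $\mu\in M$, is the answer. Dudley *et al.* [3] refuted the conjecture with

$$E=\{0,1\}^{\mathbb N},\qquad P_0=\{x\mapsto x_k\mid k\in\mathbb N\},\tag{1}$$

that is, with a label equal to one of countably many binary features. Pestov [4] found a criterion for the family of all non-atomic distributions under Martin's axiom. Hopkins *et al.* [5] related learnability to the existence of a rule that builds covers from unlabeled data. Lechner and Ben-David [6] excluded characterizations by a single dimension and, more generally, those they call finitary. This leaves room for criteria which, like total boundedness, impose a condition at every accuracy. The independence theorem of [7] concerns another learning problem and does not require Borel rules.

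The corresponding question for tests is older [8], [9]. The general answers in [9] and [10] are expressed through topologies generated by all bounded measurable functions.

To say what a criterion is, we use the projective hierarchy [11]. Let $R$ denote a Borel relation, and let $u,v$ range over Polish spaces. They may stand for distributions, priors, continuous functions, or sequences of these. A property of $M$ is

- *analytic* if it has the form $\exists u\,R(M,u)$, and *coanalytic* if it has the form $\forall u\,R(M,u)$;
- $\Sigma^1_2$ if it has the form $\exists u\,\forall v\,R(M,u,v)$, and $\Pi^1_2$ if it has the form $\forall u\,\exists v\,R(M,u,v)$.

Each class is closed under Borel preimages and under countable unions and intersections, so quantifiers over $n$ and rational $\varepsilon$ may be added freely. Uniform total boundedness, the missing mass condition, the usual shattering conditions, and convergence to $0$ of the largest Bayes risk are all coanalytic. In contrast, the definition itself ("there is an estimator such that for all $\mu$ and $p$...") is $\Sigma^1_2$.

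Our main result is that, already in model (1) and for compact $M$, this definition is not equivalent to any $\Pi^1_2$ condition. Thus the problem of [1] has a negative answer for a class of criteria that contains all those just listed.

We use four ideas from earlier work. Hiding one feature among many sparse ones comes from [3]. Blackwell [12] used Baire category to show that no Borel function identifies limits in probability. Adams and Kechris [13] determined the complexity of Borel selection. Todorčević and Vidnyánszky [14] used $\Sigma^1_2$-completeness, together with domination of branches of trees, to exclude characterizations in Borel graph coloring. The new step is Theorem 2, which recovers a branch of a tree from any estimator that beats guessing, whatever its sample size.

In Section II we connect uniform consistency with Borel selection. Section III contains the main theorem and its consequences. Section IV discusses their scope, in particular the role of Borel measurability. The longer proofs are in the Appendices.

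## II. Relationship Between Uniform Consistency and Borel Selection

From now on $E$ and $P_0$ are given by (1). Distributions on $E$ carry the weak topology, and $\mathcal K$ is the compact metrizable space of compact sets of distributions. Write $\mathbb N=\{1,2,\dots\}$, $\mathcal C=\{0,1\}^{\mathbb N}$ and $\mathcal N=\mathbb N^{\mathbb N}$. The length of a sequence $s$ is $|s|$, and $s|i$ consists of its first $i$ terms. Inequalities between sequences are coordinatewise.

A *tree* is a nonempty set $T$ of finite sequences of positive integers that is closed under initial segments. A *branch* of $T$ is a point $b\in\mathcal N$ with $b|i\in T$ for all $i$. A tree has *infinite height* if it contains sequences of every length; such a tree need not have a branch. Identified with their indicator functions, trees form a compact metrizable space.

*Definition 2:* Let $\mathbf T=(T_c)_{c\in\mathcal C}$ be a continuous family of trees. A *selector* for $\mathbf T$ is a map $b\colon\mathcal C\to\mathcal N$ such that $b(c)$ is a branch of $T_c$ for every $c$.

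The sections of any closed set $F\subset\mathcal C\times\mathcal N$ are the sets of branches of such a family. Indeed, put a nonempty $s$ in $T_c$ when $F$ contains a point $(c',b)$ such that $b$ extends $s$ and $c'$ agrees with $c$ in the first $|s|$ coordinates.

We now attach a classification problem to $\mathbf T$. Rename the coordinates of $E$, once and for all, as

$$Z_{a,i}\quad(a,i\in\mathbb N)\qquad\text{and}\qquad x_{t,u}\quad(1\le u\le t<\infty).$$

Split the bits $\max_{u\le t}x_{t,u}$, $t\in\mathbb N$, into three infinite groups, and arrange these as

$$C\in\mathcal C,\qquad V\in\mathcal C,\qquad W\in\mathcal W=\{0,1\}^{\mathbb N\times\mathbb N}.$$

All three are continuous functions on $E$. The sequence $C$ will name a tree, and $W$ is a table of hints about the label. A finite sequence $s$ consults one entry in each of the first $|s|$ rows:

$$D_s=\max_{j\le|s|}W(j,s_j),\qquad D_\varnothing=0.$$

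Put $\delta_{a,i}=1/\log_2(a+i+2)$. For $c\in\mathcal C$ and a tree $T$, let $M(c,T)$ consist of all distributions $\mu$ with the following two properties.

(M1) $\mu(C=c)=1$, and $\mu(x_{t,u}=1)\le1/t$ for all $t,u$.

(M2) For every $(a,i)$, at least one of the following holds:

- $\mu(Z_{a,i}=1)\le\delta_{a,i}$;
- $Z_{a,i}$ is almost surely a function of $V|a$, and $\mu(Z_{a,i}\ne D_s)\le2^{-a}$ for all $s\in T$ of length $i$.

These conditions involve only probabilities of clopen sets, and there are finitely many Boolean functions of $V|a$. So the relation $\mu\in M(c,T)$ is closed in $(c,T,\mu)$, and

$$M_{\mathbf T}=\bigcup_{c\in\mathcal C}M(c,T_c)$$

is compact.

The first theorem says that a branch suffices for learning. It also says that the usual lower bound methods detect no difficulty, whether or not there is a branch.

*Theorem 1: There is an absolute constant $K$ with the following properties.*

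*1. There are classifiers $\hat h_n^b$, jointly Borel in $b\in\mathcal N$ and their other arguments, whose risk on $M(c,T)\times P_0$ is at most $Kn^{-1/2}$ whenever $b$ is a branch of $T$.*

*2. If every $T_c$ has infinite height, then $M=M_{\mathbf T}$ satisfies:*

*(a) for all $\mu\in M$ and $0<\varepsilon\le1$, at most $2^{K/\varepsilon}$ balls of radius $\varepsilon$ in $L^1(E,\mu)$ suffice to cover $P_0$;*

*(b) $\Delta_n(M\times P)\le Kn^{-1/2}$ for every finite $P\subset P_0$;*

*(c) $\Delta_n(M'\times P_0)\le Kn^{-1/2}$ for every dominated $M'\subset M$;*

*(d) every prior on $M\times P_0$ has Bayes risk at most $Kn^{-1/2}$.*

The proof is in Appendix A. The next theorem goes in the opposite direction. Note that the map $y$ does not depend on the tree.

*Theorem 2: Fix $n\ge1$ and $0<\varepsilon<1$. Let $\hat p_n^z$, $z\in\mathcal C$, be a jointly Borel family of estimators. There is a Borel map $y\colon\mathcal C^2\to\mathcal N$ such that*

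$$\sup_{(\mu,p)\in M(c,T)\times P_0}\mathsf E_{\mu,p}|\hat p_n^z(X)-p(X)|\ge\tfrac12-\varepsilon$$

*for all $z,c$ and every tree $T$ with no branch $b\le y(z,c)$.*

The proof is in Appendix B.

Suppose that $\mathbf T$ has a Borel selector $b$. By (M1), $c$ can be read from the observation, so $\hat h_n^{b(C(X))}(X)$ has risk at most $Kn^{-1/2}$ on $M_{\mathbf T}\times P_0$.

Conversely, suppose that $\Delta_n(M_{\mathbf T}\times P_0)<1/2$ for some $n$. Theorem 2, applied to a single estimator, gives a Borel map $y(c)$ such that every $T_c$ has a branch below $y(c)$. The sequences of $T_c$ that lie below $y(c)$ form a finitely branching tree. By König's lemma, a member of this tree lies on one of its branches exactly when it has extensions in it of every length. This is a Borel condition on $c$, so the lexicographically least branch is a Borel selector. We have obtained the following equivalence.

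*Theorem 3: For a continuous family of trees $\mathbf T$, the following statements are equivalent:*

*1) $\mathbf T$ has a Borel selector.*

*2) $\Delta_n(M_{\mathbf T}\times P_0)\le Kn^{-1/2}$ for all $n$.*

*3) An $(M_{\mathbf T}\times P_0)$-uniformly consistent estimator exists.*

*4) $\Delta_n(M_{\mathbf T}\times P_0)<1/2$ for some $n$.*

## III. Complexity of Uniform Consistency

Let

$$\mathcal U=\{M\in\mathcal K\mid\Delta_n(M\times P_0)\to0\}.$$

A $\Sigma^1_2$ set is *complete* if every $\Sigma^1_2$ subset of $\mathcal C$ is its preimage under a Borel map. A complete set is not $\Pi^1_2$, because the projective hierarchy is strict [11, Sec. 37]. We can now state our main result.

*Theorem 4: The set $\mathcal U$ is $\Sigma^1_2$-complete. Moreover, for every $\Sigma^1_2$ set $Q\subset\mathcal C$ there is a Borel map $r\mapsto M_r\in\mathcal K$ such that every $M_r$ has properties (a)–(d) of Theorem 1 and, for all $n$,*

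$$\Delta_n(M_r\times P_0)\le Kn^{-1/2}\quad\text{if }r\in Q,\qquad\Delta_n(M_r\times P_0)=\tfrac12\quad\text{if }r\notin Q.$$

One might hope instead for a list of basic hard problems, one of which occurs inside every hard problem. Say that $M'$ *reduces to* $M$ if there is a Borel map $\varphi\colon E\to E$ such that, for all $(\mu',p')\in M'\times P_0$, the image of $\mu'$ under $\varphi$ belongs to $M$ and $p'=p\circ\varphi$ holds $\mu'$-almost surely for some $p\in P_0$. In that case $M'\notin\mathcal U$ implies $M\notin\mathcal U$.

*Corollary 1: 1. No $\Pi^1_2$ condition on $M\in\mathcal K$ is equivalent to $M\in\mathcal U$, even among the sets with properties (a)–(d).*

*2. For every countable, or merely analytic, family $\mathcal B\subset\mathcal K\setminus\mathcal U$, there is an $M\in\mathcal K\setminus\mathcal U$ to which no member of $\mathcal B$ reduces.*

Theorem 4 and Corollary 1 are proved in Appendix C.

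For a fixed $\mu$, one histogram estimator is uniformly consistent whenever any estimator is [1, Th. 4]. For sets of distributions, even a Borel family of estimators with infinitely many tuning parameters cannot have this property.

*Theorem 5: Let $\hat p_n^z$, $z\in\mathcal C$, $n\ge1$, be a jointly Borel family of estimators. There is an $M\in\mathcal K$ such that $\Delta_n(M\times P_0)\le Kn^{-1/2}$ for all $n$, while every $\hat p_n^z$ has worst-case risk at least $1/2$ on $M\times P_0$. In particular, for every countable ordinal $\alpha$ there is an $M\in\mathcal U$ on which all estimators of Baire class at most $\alpha$ have worst-case risk at least $1/2$.*

Coanalytic criteria also fail for much wider classes of estimators. Call a universally measurable estimator *Baire regular* if $\gamma\mapsto\int\hat p_n\,\mathrm d\kappa_\gamma$ has the Baire property for every Borel family of probability measures $\kappa_\gamma$ indexed by a Polish space. Estimators measurable with respect to the σ-algebra generated by the analytic sets are Baire regular, by [11, Ths. 21.6 and 29.26] and a monotone class argument.

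*Theorem 6: Let $\mathcal E$ be any class of Baire regular estimators that contains the Borel ones. The set of $M\in\mathcal K$ for which $\mathcal E$ contains an $(M\times P_0)$-uniformly consistent sequence is not coanalytic.*

Finally, the method applies to testing from independent, identically distributed observations. A sequence of Borel tests is *uniformly consistent* if both error probabilities tend to $0$ uniformly over the hypotheses.

*Theorem 7: There is a compact set $H_0$ of distributions on the Cantor space such that the set of sequences $(H_1^i)_{i\ge1}\in\mathcal K^{\mathbb N}$ admitting uniformly consistent tests of $H_0$ against $\bigcup_iH_1^i$ is $\Sigma^1_2$-complete.*

Theorems 5–7 are proved in Appendix D.

## IV. Conclusions and Discussion

Theorem 4 shows that the criterion of [1] has no extension of the same logical form to products $M\times P$. The difficulty is present with noiseless labels, a compact $M$ and a fixed countable class of continuous functions. It also occurs for functional data, since the map $x\mapsto(2^{-k}(2x_k-1))_k$ embeds $E$ in $\ell^2$ and turns $P_0$ into a class of linear classifiers.

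The theorem does not exclude reformulations that assert the existence of another Borel object serving all $\mu$ at once, such as the covering rules of [5]. These have the same logical form as the definition.

Some measurability restriction is essential. The hard instances of Theorem 4 have analytically measurable selectors [11, Th. 18.1], so for wider classes of estimators we claim only Theorem 6. Under the continuum hypothesis there are universally measurable generalized limits that commute with integration [15]. Applied to the estimators $\hat p_n^l$ of Appendix A, they give a universally measurable uniformly consistent estimator whenever Theorem 1.2 applies. Hence our lower bounds cannot be extended in ZFC to all universally measurable estimators.

We do not know whether Theorem 7 remains true when uniform consistency of tests is replaced by pointwise consistency.

## Appendix A
## Proof of Theorem 1

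*Proof:* For $k\ge1$ and $b\in\mathcal N$, let $\mathcal H_k^b$ consist of

- the coordinates $x_{t,u}$ with $t\le k$ and $Z_{a,i}$ with $a+i\le2^k$;
- all Boolean functions of $V|\lfloor\log_2k\rfloor$;
- the nondecreasing sequence of functions $D_{b|i}$, $i\ge0$.

The first two groups contain at most $3\cdot4^k$ functions. Let $P^l$ be obtained from $P_0$ by removing all $Z_{a,i}$ with $i>l$. We claim that

$$b|l\in T,\quad\mu\in M(c,T),\quad p\in P^l\quad\Longrightarrow\quad\exists h\in\mathcal H_k^b:\ \mu(h\ne p)\le1/k.\tag{2}$$

We may assume that $p$ is not in the first group. If $p=x_{t,u}$, or if $p=Z_{a,i}$ satisfies the first alternative in (M2), take $h=D_\varnothing=0$. Otherwise $p=Z_{a,i}$ satisfies the second alternative. If $2^a\le k$, it agrees almost surely with a function in the second group. If $2^a>k$, take $h=D_{b|i}$. This proves (2).

1\. Put $k=\lceil\sqrt n\rceil$, and let $\hat h_n^b$ be the first minimizer of the empirical error $L_n$ in a fixed enumeration of $\mathcal H_k^b$. It is jointly Borel. The class induces at most $S=3\cdot4^k+2n+1$ labelings of any $2n$ points. Write $L(h)=\mu(h\ne p)$. The Vapnik–Chervonenkis inequality for relative deviations [16, Th. 5.1] states that, with probability at least $1-\delta$, all $h$ in the class satisfy

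$$L(h)-L_n(h)\le2\sqrt{L(h)\log(4S/\delta)/n}.$$

On this event $L(h)\le2L_n(h)+4\log(4S/\delta)/n$. Integrating the tail gives, under the assumptions of (2),

$$\mathsf EL(\hat h_n^b)\le\frac2k+\frac{4(1+\log4S)}n\le Kn^{-1/2}.\tag{3}$$

If $b$ is a branch, this holds for every $l$, and hence on all of $P_0$.

2\. The monotone sequence $(D_{b|i})_i$ is covered by $k+1$ balls of radius $1/k$ in $L^1(E,\mu)$. Every finite subset of $P_0$ lies in some $P^l$, and there is a $b$ with $b|l\in T_c$. By (2), a subset of $P_0$ with mutual distances greater than $4/k$ therefore has at most $3\cdot4^k+k+1$ elements. Taking $k=\lceil4/\varepsilon\rceil$ and a maximal such subset proves (a).

Let $b_l(c)$ be the first sequence of length $l$ in $T_c$, continued by ones. By (3), the Borel estimator

$$\hat p_n^l(X)=\hat h_n^{b_l(C(X))}(X)$$

has risk at most $Kn^{-1/2}$ on $M\times P^l$. Since $P^l\uparrow P_0$, this gives (b) and (d).

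For (c), let a probability $\mu_0$ dominate $M'$, and let $\lambda$ be the counting measure on $\{0,1\}$. Take a weak\* cluster point of $(\hat p_n^l)_l$ in $L^\infty((\mu_0\times\lambda)^n\times\mu_0)$, and choose a $[0,1]$-valued Borel version of it. For $\{0,1\}$-valued $p$, the risk equals

$$\mathsf E_{\mu,p}\big[\hat p_n(X)(1-p(X))+(1-\hat p_n(X))p(X)\big].$$

This is weak\* continuous in $\hat p_n$ when $\mu\in M'$, so the bound passes to the cluster point. ∎

## Appendix B
## Proof of Theorem 2

We first construct tables of hints that reveal a bit to suitable functions $D_s$, but hide it from a given Borel function of $m$ independent tables.

Fix $m\ge1$, $\eta>0$ and integers $N_j\ge2^jm^2/\eta$. Let $A_j$ be the finite set of partial functions from $\{1,\dots,N_j\}$ to $\{0,1\}$ whose domain has at most $m$ elements. Put

$$G_j=A_j^{\mathbb N},\qquad G=\prod_{j\ge1}G_j.$$

A point $g=(g_{j,k})\in G$ prescribes how the entries of a table are corrupted.

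Let $g\in G$ and $\sigma\in\{0,1\}$, and let $\tau$ be a finite sequence of positive integers. Define a distribution $\nu_\sigma^{g,\tau}$ on $\mathcal W$ as follows. Draw independent $\xi_j$, uniform on $\{1,\dots,N_j\}$, and set

$$W(j,k)=\begin{cases}g_{j,k}(\xi_j),&\text{if }\xi_j\in\operatorname{dom}g_{j,k},\\ \sigma,&\text{if }\xi_j\notin\operatorname{dom}g_{j,k},\ j\le|\tau|\text{ and }k>\tau_j,\\ 0,&\text{otherwise.}\end{cases}$$

The rows are independent, and $\nu_0^{g,\varnothing}=\nu_1^{g,\varnothing}$. For each entry of row $j$, the first case has probability at most $\eta2^{-j}$. Therefore

$$\nu_0^{g,\tau}(D_s=1)\le\eta\quad\text{for all }s,\tag{4}$$

$$\nu_1^{g,\tau}(D_s=0)\le\eta\quad\text{if }s_j>\tau_j\text{ for some }j\le\min(|s|,|\tau|).\tag{5}$$

*Lemma 1: For $\boldsymbol\sigma\in\{0,1\}^m$, let $f_{z,\boldsymbol\sigma}\colon\mathcal W^m\to[0,1]$ be jointly Borel in its argument and in a parameter $z$ from a Polish space. Put*

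$$\Phi_{z,\boldsymbol\sigma}(g,\tau)=\int f_{z,\boldsymbol\sigma}\,\mathrm d\big(\nu_{\sigma_1}^{g,\tau}\times\dots\times\nu_{\sigma_m}^{g,\tau}\big).$$

*There are Borel maps $z\mapsto g(z)\in G$ and $z\mapsto y(z)\in\mathcal N$ such that, for all $z$, $\boldsymbol\sigma$ and $J$,*

$$\big|\Phi_{z,\boldsymbol\sigma}(g(z),y(z)|J)-\Phi_{z,\boldsymbol\sigma}(g(z),\varnothing)\big|\le\eta.$$

*Proof:* Fix $z,\boldsymbol\sigma,\tau$, put $j=|\tau|+1$, and write $\tau k$ for $\tau$ followed by $k$. We claim that

$$\limsup_{k\to\infty}\big|\Phi_{z,\boldsymbol\sigma}(g,\tau k)-\Phi_{z,\boldsymbol\sigma}(g,\tau)\big|<\eta2^{-j}\tag{6}$$

for a comeager set of $g$.

Fix all components of $g$ other than $g_j\in G_j$. The rows other than the $j$th have the same law under $\tau$ and $\tau k$. For $v\in(\{0,1\}^m)^{\mathbb N}$, let $\phi(v)$ be the expectation of $f_{z,\boldsymbol\sigma}$ over those rows, with the $j$th rows of the $m$ tables set equal to $v$. The function $\phi$ is Borel and does not depend on $g_j$. Hence there is a dense $G_\delta$ set $\Gamma$ such that the restriction of $\phi$ to $\Gamma$ is continuous [11, Th. 8.38].

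Let $\boldsymbol\xi$ list the values of $\xi_j$ in the $m$ tables, and suppose that they are distinct. Denote the resulting $j$th rows by $v_{\boldsymbol\xi,k}(g_j)$ under $\tau k$, and by $v_{\boldsymbol\xi,\infty}(g_j)$ under $\tau$. For each of these maps, column $q$ of the output depends only on $g_{j,q}$. That column can be given any value in $\{0,1\}^m$, by choosing $g_{j,q}$ with domain $\boldsymbol\xi$.

Thus any initial segment of $g_j$ can be continued so as to produce any continuation of the corresponding initial segment of the output. It follows that preimages of dense open sets under these maps are dense and open. For comeager many $g_j$, therefore, all the countably many points $v_{\boldsymbol\xi,k}(g_j)$, $k\le\infty$, belong to $\Gamma$.

The points $v_{\boldsymbol\xi,k}(g_j)$ and $v_{\boldsymbol\xi,\infty}(g_j)$ agree in their first $k$ columns. So, for such $g_j$,

$$\phi(v_{\boldsymbol\xi,k}(g_j))\to\phi(v_{\boldsymbol\xi,\infty}(g_j)).$$

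The entries of $\boldsymbol\xi$ fail to be distinct with probability at most $m^2/(2N_j)<\eta2^{-j}$. Averaging over $\boldsymbol\xi$ gives (6) for comeager many $g_j$. Condition (6) is Borel in $g$, so the Kuratowski–Ulam theorem [11, Th. 8.41] proves the claim.

The set of $(z,g)$ satisfying (6) for all $\boldsymbol\sigma$ and $\tau$ is Borel and has comeager sections. A Borel set all of whose sections are nonmeager contains the graph of a Borel map [11, Cor. 18.7]. This gives $g(z)$.

Given $\tau=y(z)|(j-1)$, let $y(z)_j$ be the least $k$ for which the absolute difference in (6), at $g=g(z)$, is below $\eta2^{-j}$ for all $\boldsymbol\sigma$. The map $y$ is Borel, and summing over $j$ completes the proof. □

*Proof of Theorem 2:* Put $m=n+1$. Choose $a$ with $n2^{-a}\le\varepsilon/2$, and put $\eta=2^{-a}$.

Given $c,g,\tau$, consider the following *null experiment*. Draw a uniformly random function $\theta\colon\{0,1\}^a\to\{0,1\}$. Conditionally on $\theta$, generate $m$ independent pairs $(X,Y)$ by these steps.

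1. Put $C=c$. Let $V|a$ be uniform and the other bits of $V$ zero. Put $Y=\theta(V|a)$.
2. Draw $W$ from $\nu_Y^{g,\tau}$.
3. For each $t$, write the $t$th bit of $(C,V,W)$ into one uniformly chosen coordinate $x_{t,u}$, and set the other $x_{t,u}$ to zero.
4. Draw all $Z_{a',i'}$ independently, with success probabilities $\delta_{a',i'}$.

The first $n$ pairs are the training sample, and the loss is $|\hat p_n^z(X_m)-Y_m|$.

If $\tau=\varnothing$, the tables are independent of $\theta$ and of the variables $V$. With probability at least $1-n2^{-a}$, the value of $V$ in the last pair does not occur in the training sample. On that event $Y_m$ is a fair bit, independent of the input of the estimator. So the mean loss is at least $1/2-\varepsilon/4$.

Let $f_{(z,c),\boldsymbol\sigma}$ be the conditional mean loss given the $m$ tables and the event $(Y_1,\dots,Y_m)=\boldsymbol\sigma$. This event has positive probability because $2^a\ge m$. Given the labels, the tables are independent of all the other random choices. Hence $f$ is obtained by integration against a fixed law; it is jointly Borel and does not depend on $(g,\tau)$. Lemma 1 supplies $g=g(z,c)$ and $y=y(z,c)$ such that

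$$\text{the null mean loss with }\tau=y|J\text{ is at least }\tfrac12-\varepsilon,\quad\text{for every }J.\tag{7}$$

Suppose that $T$ has no branch below $y$. By König's lemma the tree $\{s\in T\mid s\le y|{|s|}\}$ is finite. So there is a $J$ such that every $s\in T$ of length at least $J$ has $s_j>y_j$ for some $j\le J$. Fix $\tau=y|J$.

For $i>J$, change the experiment by setting $Z_{a,i}=Y$. Let $\mu_{\theta,i}$ be the resulting law of $X$ given $\theta$. It satisfies (M1). The pair $(a,i)$ satisfies the second alternative of (M2), by (4) and (5), and all other pairs satisfy the first. Thus $\mu_{\theta,i}\in M(c,T)$, and the label is the coordinate $Z_{a,i}\in P_0$.

It remains to show that this change can be hidden. Choose $i$ uniformly from $\{J+1,\dots,J+L\}$. Condition on $\theta$, the labels and all coordinates $x_{t,u}$. The likelihood ratio of the $Z$ coordinates with respect to the null experiment is then

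$$\Lambda=\frac1L\sum_{i=J+1}^{J+L}\frac{\mathbf 1\{Z_{a,i}(X_l)=Y_l\text{ for all }l\le m\}}{q_i},$$

where $q_i$ is the conditional null probability of the event in the numerator. Since $\delta_{a,i}\le1/2$, we have $q_i\ge\delta_{a,i}^m$. Under the null the summands are independent and have mean one, so

$$\mathsf E(\Lambda-1)^2\le\frac{\log_2^m(a+J+L+2)}L\to0\qquad(L\to\infty).$$

Hence the total variation distance between the two experiments tends to $0$. The average over $(\theta,i)$ of the risks at $(\mu_{\theta,i},Z_{a,i})$ therefore tends to the null mean loss. The theorem now follows from (7). ∎

## Appendix C
## Proofs of Theorem 4 and Corollary 1

We use the standard coding of Borel sets [11, Th. 35.5]. For a Polish space there is a coanalytic set $\mathcal D\subset\mathcal C$ and an enumeration $(B_d)_{d\in\mathcal D}$ of its Borel subsets such that both "$x\in B_d$" and its negation agree with analytic relations when $d\in\mathcal D$.

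Call a relation in $d$ and other variables *simple* if it has this last property. Simple relations form a σ-algebra containing the Borel relations. If $R(d,x)$ is simple, then so is $\kappa\{x\mid R(d,x)\}>q$, as a relation in $d$, a probability measure $\kappa$ and a real $q$. This follows from [11, Th. 29.26], applied to $R$ and its negation. Finally, if $R$ is simple, then "$d\in\mathcal D$ and $\forall u\,R$" is coanalytic.

The next lemma is a version of the theorem of Adams and Kechris [13]. We prove the form we need by a diagonal argument in the spirit of [14].

*Lemma 2: For every $\Sigma^1_2$ set $Q\subset\mathcal C$ there is a continuous family of trees $(T_{r,c})_{r,c\in\mathcal C}$, each having a branch, such that $(T_{r,c})_c$ has a Borel selector if and only if $r\in Q$.*

*Proof:* Call a tree *well-founded* if it has no branch. Analytic sets are projections of closed sets along $\mathcal N$. By the observation after Definition 2, there is therefore a continuous family of trees $S_{r,\beta}$ with

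$$r\in Q\iff S_{r,\beta}\text{ is well-founded for some }\beta\in\mathcal C.$$

An *embedding* of a tree $S$ in a tree $U$ is a self-map $e$ of the set of all finite sequences that sends $S$ into $U$ and preserves strict extension on $S$. Let $A(r,U)$ be the set of pairs $(\beta,e)$ such that $e$ embeds $S_{r,\beta}$ in $U$. The space of all pairs $(\beta,e)$ is homeomorphic to $\mathcal N$, and we identify the two. Membership in $A(r,U)$ is jointly closed.

Code the Borel subsets of $\mathcal C\times\mathbb N^2$. Let $\Psi(r,c,U)$ be the statement:

> $c\in\mathcal D$, and the section of $B_c$ at the point $c$ is the graph of an element of $A(r,U)$.

The second clause is a Borel condition on $r$, $U$ and the truth values of $(c,j,k)\in B_c$. It is therefore simple, and $\Psi$ is coanalytic.

By the existence of universal analytic sets [11, Th. 26.1], there is a continuous family of trees $U_{z,z',r,c}$ such that every coanalytic subset of $\mathcal C^3$ equals

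$$\{(z',r,c)\mid U_{z,z',r,c}\text{ is well-founded}\}$$

for some $z$. Choose $z$ for the set $\{(z',r,c)\mid\Psi(r,c,U_{z',z',r,c})\}$, and put $U_{r,c}=U_{z,z,r,c}$. Then

$$U_{r,c}\text{ is well-founded}\iff\Psi(r,c,U_{r,c}).\tag{8}$$

Let $T_{r,c}$ be a continuous family of trees whose sets of branches are $A(r,U_{r,c})$. These sets are nonempty: if $U_{r,c}$ has a branch, every tree embeds in it, and otherwise (8) supplies an element.

Suppose that $(T_{r,c})_c$ has a Borel selector $b$. Let $c$ be a code of the set $\{(c',j,k)\mid b(c')_j=k\}$. Then $\Psi(r,c,U_{r,c})$ holds, so $U_{r,c}$ is well-founded. Some $S_{r,\beta}$ embeds in it and is thus well-founded too. Hence $r\in Q$.

Conversely, let $r\in Q$. We use the usual rank of a node of a tree: it is $\infty$ if the node lies on a branch, and otherwise it is the least ordinal exceeding the ranks of its children. The rank of a tree is that of its root. Embeddings do not decrease ranks.

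Choose $\beta$ so that $S=S_{r,\beta}$ has the least possible rank $\alpha$, which is a countable ordinal. Since $A(r,U_{r,c})\ne\varnothing$, every $U_{r,c}$ has rank at least $\alpha$. Put $e_c(\varnothing)=\varnothing$. For a child $s'$ of $s$ in $S$, let $e_c(s')$ be the first child of $e_c(s)$ in $U_{r,c}$ whose rank is at least that of $s'$. Such a child exists because, inductively, the rank of $e_c(s)$ is at least that of $s$. Put $e_c=\varnothing$ outside $S$.

For each countable ordinal $\gamma$, the condition that a given node has rank at least $\gamma$ is Borel in the tree, by induction on $\gamma$. Thus $c\mapsto(\beta,e_c)$ is a Borel selector. □

*Proof of Theorem 4:* The sequence $\Delta_n$ is nonincreasing. So $M\in\mathcal U$ if and only if, for every $k$, there are an $n$ and a code of a Borel subset of $(E\times\{0,1\})^n\times E$ whose indicator has risk at most $1/k$ for all $(\mu,p)\in M\times P_0$. The risk inequality is simple, and hence $\mathcal U$ is $\Sigma^1_2$.

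Given $Q$, take the trees of Lemma 2 and put $M_r=\bigcup_cM(c,T_{r,c})$. The set $\{(r,\mu)\mid\mu\in M_r\}$ is compact, so $r\mapsto M_r$ is Borel. Each tree has a branch and thus infinite height, so Theorem 1 gives (a)–(d). Theorem 3 gives the two assertions about $\Delta_n$. ∎

*Proof of Corollary 1:* 1. Apply Theorem 4 to a $\Sigma^1_2$ set $Q$ that is not $\Pi^1_2$.

2\. Code a Borel map $\varphi\colon E\to E$ by a code of the set $\{(k,x)\mid\varphi(x)_k=1\}$. For a clopen set $B$, the relation $\mu'(\varphi^{-1}B)>q$ is simple. So is the relation $\mu'(p'\ne p\circ\varphi)=0$. Probabilities of clopen sets generate the Borel σ-algebra on distributions, so the statement that the image of $\mu'$ belongs to $M$ is simple as well. It follows that reducibility is a $\Sigma^1_2$ relation.

If the assertion failed for $\mathcal B$, then $M\notin\mathcal U$ would be equivalent to the existence of an $M'\in\mathcal B$ reducing to $M$. This would make $\mathcal U$ a $\Pi^1_2$ set, contrary to part 1. ∎

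## Appendix D
## Proofs of Theorems 5–7

*Proof of Theorem 5:* Let $y^1,y^2,\dots$ enumerate the maps given by Theorem 2 for all $n$ and all rational $\varepsilon\in(0,1)$. Define a Borel map $b\colon\mathcal C\to\mathcal N$ by

$$b(c)_j=y^j(c,c)_j+1.$$

Its graph is Borel, so it is the image of a closed set $A\subset\mathcal N$ under a continuous bijection $\pi$ [11, Th. 13.7]. Using the bijection $\langle k,l\rangle=(2k-1)2^{l-1}$ from $\mathbb N^2$ to $\mathbb N$, put

$$F=\big\{\big(c,(\langle b'_j,u_j\rangle)_j\big)\ \big|\ u\in A,\ \pi(u)=(c,b')\big\}.$$

This is a closed subset of $\mathcal C\times\mathcal N$ and is the graph of a map $b^*\ge b$. The map $b^*$ is Borel because its graph is [11, Th. 14.12].

Let $\mathbf T$ be the family of trees associated with $F$, and put $M=M_{\mathbf T}$. By Theorem 3, $\Delta_n(M\times P_0)\le Kn^{-1/2}$. For every $z$, the only branch $b^*(z)$ of $T_z$ lies below none of the sequences $y^j(z,z)$. By Theorem 2, each $\hat p_n^z$ has worst-case risk at least $1/2$ on $M(z,T_z)\times P_0$.

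For the last assertion, note that a function $f$ of Baire class at most $\alpha$ is determined by the sets $\{f>q\}$, $q$ rational, and these are $\Sigma^0_{\alpha+1}$. A universal $\Sigma^0_{\alpha+1}$ set [11, Th. 22.3] thus yields one jointly Borel family containing all such estimators. ∎

*Proof of Theorem 6:* Fix $c$. For a single Baire regular estimator, the functions $\phi$ and $\Phi$ in Appendix B are integrals of $\hat p_n$ or $1-\hat p_n$ against Borel families of probability measures. So they have the Baire property, which is all that the proof of (6) requires. Choose any $g$ in the resulting comeager set; no Borel selection is needed. The rest of Appendix B then shows that, if $T$ has no branch, the worst-case risk on $M(c,T)\times P_0$ is at least $1/2$.

Together with Theorem 1, this shows that $\mathcal E$ contains a uniformly consistent sequence for $M(c,T)\times P_0$ if and only if $T$ has a branch. The map $T\mapsto M(c,T)$ is Borel, and the set of trees with a branch is not coanalytic [11, Th. 27.1]. ∎

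*Proof of Theorem 7:* Membership in $\Sigma^1_2$ follows as in Theorem 4. For completeness, identify the Cantor space with the space $\mathcal C\times\mathcal W$ of pairs $(C,W)$.

Let $H_0$ consist of the laws $\mu$ under which $C$ is almost surely constant and $\mu(D_s=1)\le1/4$ for all $s$. Given $\mathbf T$, let $H_1^i$ consist of the laws for which, for some $c$,

$$\mu(C=c)=1\qquad\text{and}\qquad\mu(D_s=1)\ge3/4\ \text{ for all }s\in T_c\text{ of length }i.$$

These sets are compact. For the trees of Lemma 2 they are Borel functions of $r$, as in the proof of Theorem 4. It suffices to show that uniformly consistent tests exist exactly when $\mathbf T$ has a Borel selector.

If $b$ is such a selector, the Borel event $\{\sup_iD_{b(C)|i}=1\}$ has probability at most $1/4$ under $H_0$ and at least $3/4$ under every $H_1^i$. Its empirical frequency gives uniformly consistent tests.

Conversely, suppose that a Borel test based on $m$ observations has both error probabilities at most $1/3$. Apply Lemma 1 with $\eta=1/4$, with parameter $c$, and with $f$ equal to the test evaluated at $C=c$. Denote the resulting maps by $g=g(c)$ and $y=y(c)$.

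By (4), the law with $C=c$ and $W\sim\nu_1^{g,\varnothing}=\nu_0^{g,\varnothing}$ belongs to $H_0$. Hence, when $C=c$ and $W\sim\nu_1^{g,y|J}$, the rejection probability is at most $1/3+1/4<2/3$. This law therefore does not belong to $H_1^J$. By (5), $T_c$ contains a sequence $s\le y|J$ of length $J$.

This holds for every $J$, so $T_c$ has a branch below $y(c)$. As in the proof of Theorem 3, the lexicographically least such branch is a Borel selector. ∎

## References

[1] A. Kazakeviciute, V. Kazakevicius, and M. Olivo, "Conditions for existence of uniformly consistent classifiers," *IEEE Trans. Inf. Theory*, vol. 63, no. 6, 2017, doi: 10.1109/TIT.2017.2696961.

[2] G. M. Benedek and A. Itai, "Learnability with respect to fixed distributions," *Theor. Comput. Sci.*, vol. 86, no. 2, pp. 377–389, 1991.

[3] R. M. Dudley, S. R. Kulkarni, T. Richardson, and O. Zeitouni, "A metric entropy bound is not sufficient for learnability," *IEEE Trans. Inf. Theory*, vol. 40, no. 3, pp. 883–885, 1994.

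[4] V. Pestov, "PAC learnability under non-atomic measures: A problem by Vidyasagar," *Theor. Comput. Sci.*, vol. 473, pp. 29–45, 2013.

[5] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, "Realizable learning is all you need," in *Proc. Conf. Learning Theory*, 2022.

[6] T. Lechner and S. Ben-David, "Impossibility of characterizing distribution learning – a simple solution to a long-standing problem," arXiv:2304.08712, 2023.

[7] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff, "Learnability can be undecidable," *Nature Mach. Intell.*, vol. 1, pp. 44–48, 2019.

[8] W. Hoeffding and J. Wolfowitz, "Distinguishability of sets of distributions," *Ann. Math. Stat.*, vol. 29, no. 3, pp. 700–718, 1958.

[9] L. LeCam and L. Schwartz, "A necessary and sufficient condition for the existence of consistent estimates," *Ann. Math. Stat.*, vol. 31, no. 1, pp. 140–150, 1960.

[10] M. Larsson, J. Ruf, and A. Ramdas, "A complete characterization of testable hypotheses," preprint, 2026.

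[11] A. S. Kechris, *Classical Descriptive Set Theory*. New York, NY, USA: Springer, 1995.

[12] D. Blackwell, "There are no Borel SPLIFs," *Ann. Probab.*, vol. 8, no. 6, pp. 1189–1190, 1980.

[13] S. Adams and A. S. Kechris, "Linear algebraic groups and countable Borel equivalence relations," *J. Amer. Math. Soc.*, vol. 13, no. 4, pp. 909–943, 2000.

[14] S. Todorčević and Z. Vidnyánszky, "A complexity problem for Borel graphs," *Invent. Math.*, vol. 226, pp. 225–249, 2021.

[15] P.-A. Meyer, "Limites médiales, d'après Mokobodzki," in *Séminaire de Probabilités VII* (Lecture Notes in Math., vol. 321). Berlin, Germany: Springer, 1973, pp. 198–204.

[16] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Stat.*, vol. 9, pp. 323–375, 2005.
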